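# How Much Rank Does NuMuon Need? Rank-Adaptive and Tight Convergence Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

NuMuon trains compressible models by moving along only the top $k$ singular directions of the momentum. Its convergence guarantee pays for all $k$ directions even when the gradient occupies far fewer, and it has an error floor when the gradient occupies more. We remove both restrictions without changing the algorithm. We prove a bound that holds simultaneously for every approximation rank $s$ of the gradients and reduces to the existing theorem at $s=k$. The leading complexity coefficient drops from $k^2$ to $s^{3/2}k^{1/2}$ when $k\ge s$, which includes full-rank Muon, and it equals $s^4/k^2$ when $k\le s$. We prove matching lower bounds against every constant stepsize and momentum parameter. This determines the optimal update rank and answers a question of Dolatabadi et al. If the gradient is nearly of rank $s$ at every point, the coefficient improves further to $s^2$ for all $k\ge s$.

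## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix along the polar factor of its momentum and is now widely used to pretrain language models. NuMuon (Dolatabadi et al., 2026) keeps only $k$ of the $q=\min(d_{\rm out},d_{\rm in})$ directions in this factor, which makes the trained weights easier to compress. Choosing $k$ therefore requires knowing how it affects optimization.

The main theorem of Dolatabadi et al. bounds the average nuclear norm of the gradient by a rank-$k$ version of the Muon bound of Shen et al. (2025), plus the mass $\delta_k$ of the gradient beyond its top $k$ singular values. When $\delta_k$ is small, the leading term of the resulting complexity is $k^2L\Delta\nu^2/\epsilon^4$. Here $L$ is the smoothness constant, $\Delta$ the initial gap, $\nu^2$ the noise variance and $\epsilon$ the target accuracy. The authors ask when some $k<q$ gives a better guarantee than Muon.

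In that theorem, $k$ is both the rank of the update and the rank at which the gradient is approximated. These can be far apart: the same paper trains with $k\ge q/4$ in its main experiments but reports small Frobenius residuals already at rank one. We separate the two roles, writing $s$ for the approximation rank. Our contributions are as follows.

- **A rank-adaptive bound.** Under smoothness and bounded variance alone, we prove a bound for every $s$ (Theorem 3.4). It contains the earlier theorem with the same constants. For $s<k$ it lowers the leading complexity by a factor $(k/s)^{3/2}$, even when the noise has full rank.
- **Matching lower bounds.** We show that optimally tuned NuMuon has worst-case complexity
$$
\Theta\!\left(\max\Big\{k,\frac{s^2}{k}\Big\}\frac{L\Delta}{\epsilon^2}+\max\Big\{s^{3/2}k^{1/2},\frac{s^4}{k^2}\Big\}\frac{L\Delta\nu^2}{\epsilon^4}\right)
$$
(Theorem 3.5). The hard instances fit in the given matrix dimensions.
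- **A bound free of the update rank.** If the rank-$s$ tail is small at every point, then every $k\ge s$, including Muon, satisfies the earlier rank-$s$ bound up to an absolute constant (Theorem 3.6).

## 2 Background

**Notation.** For $A\in\mathbb R^{d_{\rm out}\times d_{\rm in}}$ with singular values $\sigma_1(A)\ge\dots\ge\sigma_q(A)$, the Ky Fan norm and the tail are
$$
\|A\|_{(j)}=\sum_{i\le j}\sigma_i(A),\qquad \tau_j(A)=\sum_{i>j}\sigma_i(A).
$$
Thus $\|A\|_*=\|A\|_{(j)}+\tau_j(A)$ and $\|A\|_{(j)}\le\sqrt j\,\|A\|_F$. The tail $\tau_j(A)$ is the nuclear-norm distance from $A$ to the matrices of rank at most $j$. We write $\|A\|_2$ for the spectral norm.

**NuMuon Optimizer.** Given a stepsize $\gamma>0$, a momentum parameter $\beta\in[0,1)$ and stochastic gradients $G_t$, the iteration is
$$
M_0=G_0,\qquad M_t=\beta M_{t-1}+(1-\beta)G_t,\qquad W_{t+1}=W_t-\gamma D_t .
$$
Here $D_t=U_{t,k}V_{t,k}^\top$ is formed from the top $k$ singular vector pairs of $M_t$. Our results hold for any rule that resolves repeated or zero singular values. The choice $k=q$ is Muon. We write $\alpha=1-\beta$.

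**Stationarity and Tails.** For a run of length $T$, define
$$
\mathcal G_T=\frac1T\sum_{t<T}\mathbb E\|\nabla f(W_t)\|_*,\qquad 
\bar\delta_j=\frac1T\sum_{t<T}\mathbb E\,\tau_j(\nabla f(W_t)).
$$
The tail assumption of Dolatabadi et al. implies $\bar\delta_k\le\delta_k$. We always have $\bar\delta_q=0$.

## 3 Our Method

We first locate the loss in the existing analysis and give the inequality that avoids it. We then state the convergence results. Full proofs are in Appendix A.

### 3.1 Motivation

Let $A$ be the gradient, $M$ the momentum and $D$ the update direction. The standard argument uses
$$
\langle A,D\rangle\ge\|A\|_{(k)}-2\|M-A\|_{(k)} .
$$
This charges for the momentum error in $k$ directions. If $A$ has rank one, however, the left side tests $D$ against a single pair of vectors, so most of that error should be harmless. Perturbation bounds for singular vectors do not directly show this, because $D$ can be very unstable when $M$ has small singular values.

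### 3.2 Rank-Adaptive Alignment

The following inequality needs no spectral gap.

**Proposition 3.1.** *Let $A,M$ be matrices of the same shape, and let $D=U_kV_k^\top$ be formed from the top $k$ singular vector pairs of $M$. Then*
$$
\langle A,D\rangle\ \ge\ \|A\|_{(k)}-2\sum_{i=1}^k\min\{\sigma_i(A),\sigma_i(M-A)\}.
$$

*Proof sketch.* Write $\langle A,D\rangle=\|M\|_{(k)}-\langle M-A,D\rangle$. By Mirsky's inequality, error singular values that exceed those of $A$ also enlarge $\|M\|_{(k)}$, and the two effects cancel. See Appendix A.1. ∎

### 3.3 Convergence Analysis

We keep the first two assumptions of Dolatabadi et al.

**Assumption 3.2 (Smoothness).** For all $W,W'$, we have $\|\nabla f(W)-\nabla f(W')\|_F\le L\|W-W'\|_F$.

**Assumption 3.3 (Bounded Variance).** Conditionally on the past, $G_t$ has mean $\nabla f(W_t)$ and $\mathbb E\|G_t-\nabla f(W_t)\|_F^2\le\nu^2/b$, where $b$ is the batch size.

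We abbreviate the noise contribution by
$$
\mathcal N_T=\frac{\nu}{\sqrt b}\left(\sqrt{\frac{1-\beta}{1+\beta}}+\frac{\beta}{(1-\beta)T}\right).
$$

**Theorem 3.4 (Rank-Adaptive Stationarity).** *Under Assumptions 3.2 and 3.3, for every $s\in\{1,\dots,q\}$ and $\ell=\min(s,k)$,*
$$
\mathcal G_T\le\frac s\ell\left[\frac{\mathbb E[f(W_0)-f(W_T)]}{T\gamma}+\frac{Lk\gamma}{2}+2\sqrt\ell\,\mathcal N_T+\frac{2\sqrt{\ell k}\,\beta L\gamma}{1-\beta}\right]+\bar\delta_s+\bar\delta_\ell-\bar\delta_k. \tag{1}
$$
*The three tail terms total at most $2\bar\delta_s$.*

*Proof sketch.* In Proposition 3.1, bound the first $\ell$ minima by the momentum error and the others by the gradient tail. Then apply the usual descent and momentum estimates. See Appendix A.2. ∎

Taking $s=k$ gives the theorem of Dolatabadi et al. For $s<k$, the noise coefficient falls from $\sqrt k$ to $\sqrt s$, and the coefficient of the momentum lag falls from $k$ to $\sqrt{sk}$. Taking $s=q$ eliminates the tail. The case $s>k$ is an elementary consequence of their Ky Fan estimate. What is new in that regime is that the resulting rate is optimal.

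To state this, fix $L,\Delta,\epsilon>0$, $\nu\ge0$ and $b=1$. Call $(T,\beta,\gamma)$ *successful* if $\mathcal G_T\le\epsilon$ on every instance that satisfies Assumptions 3.2 and 3.3, has $f(W_0)-\inf f\le\Delta$, and produces a run with $\bar\delta_s\le\epsilon/4$. Let $T^\star(k,s)$ be the smallest $T$ in a successful triple.

**Theorem 3.5 (Tight Complexity).** *Let $1\le k,s\le q$, with $k\ge3$ or $s\ge3k$. Suppose $\epsilon^2\le10^{-6}sL\Delta$ and $\epsilon\nu\le\sqrt s\,L\Delta$. Then, up to absolute constants,*
$$
T^\star(k,s)\asymp
\begin{cases}
\dfrac{s^2}{k}\,\dfrac{L\Delta}{\epsilon^2}+\dfrac{s^4}{k^2}\,\dfrac{L\Delta\nu^2}{\epsilon^4},& k\le s,\\[3mm]
k\,\dfrac{L\Delta}{\epsilon^2}+s^{3/2}k^{1/2}\,\dfrac{L\Delta\nu^2}{\epsilon^4},& k\ge s.
\end{cases} \tag{2}
$$
*The upper bound holds for all $k,s$, and for any batch size with $\nu$ replaced by $\nu/\sqrt b$.*

*Proof sketch.* Tuning (1) gives the upper bound. For the lower bound, a long linear slope rules out small steps, and skewed noise rules out weak momentum. When $k\le s/3$, rare noise impulses drive the iterates uphill along a grid unless the stepsize is very small. When $k>s/3$, motion in the surplus directions lets a low-rank gradient rotate so quickly that the momentum stays nearly orthogonal to it. See Appendix A.3. ∎

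The condition on $k$ and $s$ excludes seven pairs, all with $k\le2$ and $s\le5$. The hard instances satisfy the tail bound at every iterate, and they also defeat the best iterate of the run.

Theorem 3.5 answers the question of Dolatabadi et al. When the gradients along the run are known to be nearly of rank $s$, the best update rank is $k\asymp s$. Its worst-case advantage over Muon is $\Theta(q/s)$ in the deterministic term and $\Theta(\sqrt{q/s})$ in the stochastic term. Comparing the earlier upper bounds would have suggested $(q/s)^2$ for the latter. Without tail information, that is for $s=q$, truncation instead costs a factor $\Theta(q^2/k^2)$ in the stochastic term.

The penalty for large $k$ disappears if the tail is also controlled away from the trajectory.

**Theorem 3.6 (Uniform Tails).** *Suppose Assumptions 3.2 and 3.3 hold and $\tau_s(\nabla f(W))\le\delta$ for all $W$. Then, for every $k\ge s$,*
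$$
\mathcal G_T\le\frac{\mathbb E[f(W_0)-f(W_T)]}{T\gamma}+2sL\gamma+2\sqrt s\,\mathcal N_T+\frac{8s\beta L\gamma}{1-\beta}+14\delta .
$$

*Proof sketch.* The symmetry of second differences shows that $f$ is $4sL$-smooth in the spectral norm, up to an additive $4\delta$. This removes $k$ from the curvature and lag terms, and Proposition 3.1 removes it from the noise term. See Appendix A.4. ∎

### 3.4 Practical Considerations

**Choosing the Rank.** In the stochastic term of (2), underestimating $s$ by a factor $r$ costs $r^2$, whereas overestimating it by the same factor costs $\sqrt r$. When noise dominates and $s$ is uncertain, the worst case favors the larger rank.

**Rank Schedules.** Suppose step $t$ uses a rank $k_t\in[s,k]$. The proofs need only Proposition 3.1 at each step, together with $\|D_t\|_F^2\le k$ and $\|D_t\|_2\le1$. Hence (1) holds with tail term $2\bar\delta_s$, and Theorem 3.6 holds unchanged. This covers schedules that start at full rank.

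## 4 Related Work

Our results connect the convergence theory of Muon, low-rank orthogonalization, and lower bounds for specific algorithms.

**Convergence of Muon.** Our descent and momentum estimates follow Cutkosky and Mehta (2020), Shen et al. (2025) and Dolatabadi et al. (2026). Sato et al. (2025) obtain a variance term that depends on the rank of the momentum error. In (1), that error may have full rank. Li et al. (2026) study the alignment of orthogonalized momentum in a spiked model, while Proposition 3.1 is deterministic and applies to arbitrary matrices.

**Low-Rank Orthogonalization.** Kravatskiy et al. (2025) derive the top-$k$ update from the dual of the Ky Fan norm and call it Fanion-$k$. He et al. (2025) analyze sketched orthogonalization, either keeping the approximation residual in the bound or raising the rank to control it. Nakamori et al. (2026) analyze low-rank updates with error feedback in Ky Fan geometry. We determine the joint dependence on update rank and gradient rank for the plain top-$k$ method.

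**Lower Bounds.** Hübler et al. (2026) and Zhang and Lin (2026) prove oracle lower bounds for nuclear-norm stationarity. Tao et al. (2026) give tight bounds for full-rank Muon under operator-norm smoothness, using a rotating gradient that cancels in the momentum. Lemma A.5 uses this mechanism too, and adds a block of nearly zero gradient that accelerates the rotation by $\sqrt{k/s}$. Skewed noise is a known obstruction for sign and normalized methods (Karimireddy et al., 2019; Cutkosky and Mehta, 2020). Building hard objectives by interpolation follows Drori and Shamir (2020). The grid in Lemma A.4 is inspired by transport under position-dependent noise in physics (Büttiker, 1987).

## 5 Conclusion and Future Work

We showed that NuMuon and Muon adapt to the approximate rank of the gradient, and we determined the worst-case cost of any mismatch between that rank and the update rank. Our analysis assumes exact singular vectors. The lower bounds concern batch size one and constant $\beta,\gamma$, with instances that depend on these parameters. Extensions to Krylov approximations, and lower bounds against time-varying parameters, remain open.

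## References

- H. Abbaszadehpeivasti, E. de Klerk, M. Zamani (2021). The exact worst-case convergence rate of the gradient method with fixed step lengths for L-smooth functions. arXiv:2104.05468.
- M. Büttiker (1987). Transport as a consequence of state-dependent diffusion. *Z. Phys. B* 68.
- A. Cutkosky, H. Mehta (2020). Momentum improves normalized SGD. ICML.
- H. M. Dolatabadi et al. (2026). NuMuon: Nuclear-norm-constrained Muon for compressible LLM training. arXiv:2603.03597.
- Y. Drori, O. Shamir (2020). The complexity of finding stationary points with stochastic gradient descent. ICML.
- C. He, Z. Deng, Z. Lu (2025). Low-rank orthogonalization for large-scale matrix optimization with applications to foundation model training. arXiv:2509.11983.
- F. Hübler, T. Pethick, S. Sra (2026). Free heavy-tailed lunch for Muon. arXiv:2606.14560.
- K. Jordan et al. (2024). Muon: An optimizer for hidden layers in neural networks. Blog post.
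- S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi (2019). Error feedback fixes SignSGD and other gradient compression schemes. ICML.
- A. Kravatskiy et al. (2025). Ky Fan norms and beyond. arXiv:2512.09678.
- X. Li, Z. Zhang, W. Liu, H. Bao (2026). Denoise first, orthogonalize later. arXiv:2606.03899.
- L. Mirsky (1960). Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.* 11.
- T. Nakamori et al. (2026). Orth-Dion. arXiv:2605.16341.
- N. Sato et al. (2025). Convergence bound and critical batch size of Muon optimizer. arXiv:2507.01598.
- W. Shen, R. Huang, M. Huang, C. Shen, J. Zhang (2025). On the convergence analysis of Muon. arXiv:2505.23737.
- H. Tao, D. Yu, D. Zou, L. Zhang (2026). When and why Muon wins. arXiv:2611.41906.
- A. Taylor, J. Hendrickx, F. Glineur (2017). Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.* 27.
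- J. Zhang, T. Lin (2026). Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528.

## A Proofs

### A.1 Alignment

*Proof of Proposition 3.1.* Put $Z=M-A$, $a_i=\sigma_i(A)$ and $z_i=\sigma_i(Z)$. Mirsky (1960) proved that, for every unitarily invariant norm,
$$
\|\operatorname{diag}(\sigma_i(X)-\sigma_i(Y))\|\le\|X-Y\|.
$$
Taking $X=A$, $Y=-Z$ and the Ky Fan $k$-norm gives $\|M\|_{(k)}\ge\sum_{i\le k}|a_i-z_i|$. Von Neumann's trace inequality gives $\langle Z,D\rangle\le\sum_{i\le k}z_i$. Since $\langle M,D\rangle=\|M\|_{(k)}$,
$$
\langle A,D\rangle\ge\sum_{i\le k}\big(|a_i-z_i|-z_i\big)=\sum_{i\le k}\big(a_i-2\min\{a_i,z_i\}\big).\qquad∎
$$

If $s\le k$, bound the minima by $z_i$ for $i\le s$ and by $a_i$ for $s<i\le k$. This gives
$$
\|A\|_*\le\langle A,D\rangle+2\|Z\|_{(s)}+2\tau_s(A)-\tau_k(A). \tag{3}
$$
If $s\ge k$, bound every minimum by $z_i$ and use $\|A\|_{(s)}\le(s/k)\|A\|_{(k)}$. In both cases,
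$$
\|A\|_*\le\frac s\ell\Big(\langle A,D\rangle+2\sqrt\ell\,\|Z\|_F\Big)+\tau_s(A)+\tau_\ell(A)-\tau_k(A). \tag{4}
$$

### A.2 Convergence Analysis

Write $M_t=\sum_{j\le t}w_{t,j}G_j$, where $w_{t,0}=\beta^t$ and $w_{t,j}=\alpha\beta^{t-j}$ for $j\ge1$. These weights sum to one and satisfy
$$
\sum_jw_{t,j}(t-j)=\sum_{i=1}^t\beta^i\le\beta/\alpha. \tag{5}
$$
Set $A_t=\nabla f(W_t)$ and $C_t=\sum_jw_{t,j}A_j$. The next lemma is a slight refinement of Lemma A.3 of Shen et al. (2025).

**Lemma A.1 (Momentum Noise).** $\frac1T\sum_{t<T}\mathbb E\|M_t-C_t\|_F\le\mathcal N_T$.

*Proof.* Let $v=\sqrt{(1-\beta)/(1+\beta)}$. Martingale differences are orthogonal, so
$$
\mathbb E\|M_t-C_t\|_F^2\le\frac{\nu^2}b\sum_jw_{t,j}^2=\frac{\nu^2}b\big(v^2+(1-v^2)\beta^{2t}\big).
$$
By convexity, $\sqrt{v^2+(1-v^2)x^2}\le v+(1-v)x$ on $[0,1]$. Also $v\ge1-\beta$. Hence $\mathbb E\|M_t-C_t\|_F\le(v+\beta^{t+1})\nu/\sqrt b$. Average over $t$. ∎

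*Proof of Theorem 3.4.* Since $\|D_t\|_F^2=k$, smoothness and (5) give
$$
\langle A_t,D_t\rangle\le\frac{f(W_t)-f(W_{t+1})}\gamma+\frac{Lk\gamma}2,\qquad
\|C_t-A_t\|_F\le\frac{\sqrt k\,\beta L\gamma}{\alpha}.
$$
Apply (4) with $A=A_t$ and $Z=(M_t-C_t)+(C_t-A_t)$. Taking expectations, averaging over $t$ and using Lemma A.1 gives (1). The difference $\bar\delta_\ell-\bar\delta_k$ is zero if $s\ge k$, and at most $\bar\delta_s$ otherwise. ∎

*Proof of the upper bound in Theorem 3.5.* Put $\zeta=\epsilon\ell/(10s)$ and choose
$$
\alpha=\min\Big\{1,\frac{\zeta^2}{4\ell\nu^2}\Big\},\qquad
\gamma=\min\Big\{\frac{2\zeta}{Lk},\frac{\alpha\zeta}{2L\sqrt{\ell k}}\Big\},\qquad
T=\Big\lceil\frac\Delta{\gamma\zeta}\Big\rceil,
$$
with $\alpha=1$ if $\nu=0$. After expanding $\mathcal N_T$, the bracket in (1) has five terms. Four are at most $\zeta$ directly from these choices. The fifth is at most
$$
\frac{2\sqrt\ell\,\nu}{\alpha T}\le\frac{\nu\zeta^2}{\sqrt k\,L\Delta}\le\zeta,
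$$
because $\zeta\le\epsilon\sqrt{k/s}$ and $\epsilon\nu\le\sqrt sL\Delta$. Thus $\mathcal G_T\le\epsilon/2+2\bar\delta_s\le\epsilon$. Finally,
$$
T\le1+\frac{5kL\Delta}{2\zeta^2}+\frac{8\ell^{3/2}k^{1/2}L\Delta\nu^2}{\zeta^4}.
$$
The second term exceeds one, and substituting $\zeta$ gives (2). ∎

### A.3 Lower Bounds

Fix a successful triple $(T,\beta,\gamma)$. All instances below have $W_0=0$ and $f(0)=0$. Call an instance *hard* if:

- it satisfies Assumptions 3.2 and 3.3, and $\inf f\ge-\Delta$;
- $\tau_s(\nabla f(W_t))\le\epsilon/4$ almost surely for all $t<T$;
- with probability at least $1/2$, $\|\nabla f(W_t)\|_*\ge3\epsilon$ for all $t<T$.

A hard instance has $\mathcal G_T\ge3\epsilon/2$, so none can exist. Each construction below therefore restricts the triple.

We use two known results. The first is the maximal inequality for averages: for i.i.d. $Y_i\ge0$,
$$
\Pr\Big(\sup_{N\ge1}\tfrac1N\textstyle\sum_{i\le N}Y_i>y\Big)\le \mathbb E Y_1/y. \tag{6}
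$$

The second is smooth interpolation (Taylor et al., 2017; Drori and Shamir, 2020, Theorem 7; see also Abbaszadehpeivasti et al., 2021, Theorem 1). Finitely many triples $(X_i,\Gamma_i,f_i)$ in a Euclidean space are points, gradients and values of an $L$-smooth function if and only if, for all $i,j$,
$$
f_i-f_j-\langle\Gamma_j,X_i-X_j\rangle\ge\frac{\|\Gamma_i-\Gamma_j\|^2}{2L}-\frac L4\Big\|X_i-X_j-\frac{\Gamma_i-\Gamma_j}L\Big\|^2. \tag{7}
$$
In that case the function can be chosen with minimum value $\min_i\{f_i-\|\Gamma_i\|^2/(2L)\}$.

**Lemma A.2 (Interpolation).** *Let $\mathcal V$ be a subspace of matrices, and let $(X_i,\Gamma_i,f_i)\in\mathcal V\times\mathcal V\times\mathbb R$ be finitely many triples. Suppose that either they come from an $L$-smooth function on $\mathcal V$, or for all $i,j$,*
$$
\|\Gamma_i-\Gamma_j\|_F\le\tfrac L{16}\|X_i-X_j\|_F,\qquad
|f_i-f_j-\langle\Gamma_j,X_i-X_j\rangle|\le\tfrac L8\|X_i-X_j\|_F^2. \tag{8}
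$$
*Then they are matched by an $L$-smooth $f$ that depends only on the orthogonal projection onto $\mathcal V$ and has $\inf f=\min_i\{f_i-\|\Gamma_i\|_F^2/(2L)\}$.*

*Proof.* Under (8), the right side of (7) is at most $(\frac1{1024}+\frac1{32}-\frac14)L\|X_i-X_j\|_F^2\le-\frac L8\|X_i-X_j\|_F^2$. So (7) holds in both cases. Interpolate on $\mathcal V$ and compose with the projection. ∎

Set $h=s$ if $s\ge3k$, and $h=\ell$ otherwise, so that $s/3\le h\le s$. Let $\mu=4\epsilon/h$. The assumption on $\epsilon$ gives
$$
h\mu^2/L\le5\cdot10^{-5}\Delta. \tag{9}
$$
Let $P$ and $P_1$ be the rectangular diagonal matrices whose first $h$ and first $\ell$ diagonal entries, respectively, are one, with all other entries zero.

#### A.3.1 Small Steps and Weak Momentum

**Lemma A.3.** *We have $T>\Delta/(2\gamma\ell\mu)$ and $\alpha\nu^2<2048\,\ell\mu^2$.*

*Proof.* Let $f(W)=F_0(\langle P,W\rangle)$, where $F_0(0)=0$ and
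$$
F_0'(u)=\min\Big\{\mu,\ \max\Big\{0,\ \mu+\frac Lh\Big(u+\frac{\Delta}{2\mu}\Big)\Big\}\Big\}.
$$
This function is $L$-smooth, its gradients have rank at most $s$, and $\inf f=-\Delta/2-h\mu^2/(2L)\ge-\Delta$.

Put $u_t=\langle P,W_t\rangle$. Whenever $u_t\ge-\Delta/(2\mu)$, the gradient is $\mu P$ and has nuclear norm $4\epsilon$. Von Neumann's inequality gives $|u_{t+1}-u_t|\le\gamma\ell$. If $T\le\Delta/(2\gamma\ell\mu)$, this instance with exact gradients is therefore hard. This proves the first claim.

Suppose next that $\alpha\nu^2\ge2048\ell\mu^2$. Let $B_t$ be i.i.d. Bernoulli variables with mean $p=\alpha/128$, and use
$$
G_t=\nabla f(W_t)+4\mu(B_t/p-1)P_1 .
$$
The noise has mean zero and variance at most $16\ell\mu^2/p\le\nu^2$. By (6), with probability at least $1/2$ we have $\sum_{j<N}B_j\le2pN$ for all $N$. Work on this event, on which $B_0=0$.

As long as $u_0,\dots,u_t\ge0$,
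$$
M_t=\mu z_tP_1+\mu(P-P_1),\qquad z_t=-3+512\sum_{j\le t}\beta^{t-j}B_j .
$$
If $z_t<-1$, then $\langle P,D_t\rangle=-\ell$, because either $\ell=k$ or $P=P_1$. Such a step raises $u$ by $\gamma\ell$.

Subadditivity of the square root gives $\mathbf 1\{z_t\ge-1\}\le16\sum_{j\le t}\beta^{(t-j)/2}B_j$. Since $1-\sqrt\beta\ge\alpha/2$,
$$
\#\{t<N:z_t\ge-1\}\le16\cdot\frac2\alpha\cdot2pN=\frac N2 .
$$
By induction, $u_N\ge0$ for all $N$. The instance is hard, a contradiction. ∎

#### A.3.2 Update Rank Below the Gradient Rank

**Lemma A.4.** *If $s\ge3k$, then $\gamma<4\pi\mu/L$ and $\gamma\nu^2\le2\cdot10^6\,k\mu^3/L$.*

*Proof.* Here $h=s$ and $\ell=k$. Split $P=P_1+P_2+P_3$ into disjoint diagonal blocks with $k$, $k$ and $s-2k\ge k$ ones. Let $\mathcal V$ be their span, with coordinates
$$
x_i(W)=-\frac{\langle P_i,W\rangle}{k\gamma},\qquad i=1,2,3.
$$
Every function supplied by Lemma A.2 for this $\mathcal V$ has gradients of rank at most $s$ everywhere.

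Suppose first that $\gamma\ge4\pi\mu/L$. The function
$$
-\frac{k\gamma\mu}\pi\sin(2\pi x_1)+\mu\langle P_2+P_3,W\rangle
$$
is then $L$-smooth. At the points $-t\gamma P_1$, $0\le t\le T$, it has value $0$ and gradient $\mu(P+P_1)$. Interpolating these data gives $\inf f\ge-2s\mu^2/L\ge-\Delta$. With exact gradients, $D_t=P_1$ at every step, so the run visits exactly these points and the instance is hard. This proves the first claim.

Now let $n=\lceil400\mu/(L\gamma)\rceil$. The first claim gives $31\le n\le413\mu/(L\gamma)$. We will construct a hard instance under the hypothesis
$$
\nu^2\ge4096\,nk\mu^2. \tag{10}
$$
Hence (10) must fail, which gives the second claim. By Lemma A.3, (10) implies $\alpha n\le1/2$, and so $\beta^n\ge1/2$.

**The Grid Objective.** Define
$$
\varphi(x)=10\sin^2\frac{\pi x}n,\qquad\Phi(x)=\int_0^x\varphi,\qquad\psi(x)=\frac n{2\pi}\sin\frac{2\pi x}n,
$$
$$
H(x_1,x_2)=\Phi(x_1)+\Phi(x_2)-\varphi(x_1)\psi(x_2)-\varphi(x_2)\psi(x_1),
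$$
$$
F=k\gamma\mu\,\big[H(x_1,x_2)-x_1-x_2-x_3\big].
$$
Then $\nabla F=\mu(P-\partial_1H\,P_1-\partial_2H\,P_2)$. The diagonal entries of $\nabla^2H$ are at most $40\pi/n$ in absolute value, and the off-diagonal entries at most $20\pi/n$. So $F$ is smooth with constant $60\pi\mu/(n\gamma)\le L/2$.

Let $\mathcal S\subset\mathcal V$ consist of the points with nonnegative integer coordinates of sum at most $T$ for which $n$ divides $x_1$ or $x_2$. Such a point is a *node*, or has *type 0*, if $n$ divides both. It has *type* $i\in\{1,2\}$ if $n\nmid x_i$. Put
$$
E_0=-P_1-P_2,\qquad E_1=P_1-P_2,\qquad E_2=-E_1 .
$$
At multiples of $n$ we have $\varphi=\varphi'=\psi=0$ and $\psi'=1$. Hence, on $\mathcal S$,
$$
H=\Phi(x_1)+\Phi(x_2),\qquad
\nabla F=\begin{cases}\mu P&\text{at nodes},\\ \mu(P-\varphi(x_i)E_i)&\text{at type } i\in\{1,2\}.\end{cases}
$$
These gradients have nuclear norm at least $s\mu=4\epsilon$. Their squared Frobenius norm is at most $(s+200k)\mu^2\le68s\mu^2$.

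**Breaking Ties.** Since $\mathcal S$ is finite, there is a smooth, compactly supported $\Psi$ on $\mathcal V$ that vanishes on $\mathcal S$ and has gradient $(2/\alpha)^{x_1+x_2+x_3}E_i$ at each point of type $i$. We use $F+\lambda\mu\Psi$, with $\lambda>0$ small enough for the finitely many requirements below. In particular, this function is $L$-smooth, and its gradients on $\mathcal S$ have nuclear norm at least $3\epsilon$ and squared Frobenius norm at most $70s\mu^2$.

Apply Lemma A.2 to its data on
$$
\mathcal S'=\{X\in\mathcal S:F(X)\ge-5nk\gamma\mu\}.
$$
By (9), the resulting $f$ satisfies $\inf f\ge-(2065k+35s)\mu^2/L\ge-\Delta$.

**The Noise.** Let
$$
J=\sum_{j=1}^{n-1}\beta^{-j}\varphi(j)\le10n .
$$
Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one at multiples of $n$ and zero at all other integers. Let $\xi_t$ be i.i.d., equal to $1$ and to $-1$ with probability $1/(2n)$ each, and zero otherwise. Use
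$$
G_t=\nabla f(W_t)+\mu J\xi_t\,\chi(x_1-x_2)\,E_1,
$$
with the coordinates evaluated at $W_t$. The added term is the gradient of a mean-zero random function of $x_1-x_2$. Its variance is at most $2k\mu^2J^2/n\le200nk\mu^2\le\nu^2$. On $\mathcal S$ it acts only at nodes.

**The Dynamics.** Consider the following walk, started at the origin. At a node at time $t$, if $\xi_t=0$, it increases $x_3$ by one. If $\xi_t=1$, it increases $x_1$ by one in each of the next $n$ steps. If $\xi_t=-1$, it does the same with $x_2$. We claim that if $\xi_0=0$, the coordinates of $W_t$ follow this walk for as long as the walk stays in $\mathcal S'$.

Assume this holds up to time $t$. Then $x_1+x_2+x_3=j$ at each time $j\le t$, and
$$
M_t=\mu\big(P+\alpha r_tE_1+e_{t,1}P_1+e_{t,2}P_2\big).
$$
Here $r_0=0$, and $r_t-\beta r_{t-1}$ equals $J\xi_t$, $-\varphi(x_1)$ or $\varphi(x_2)$ at types 0, 1 or 2, respectively.

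Each $e_{t,i}$ has the form $\lambda\sum_{j\le t}\pm w_{t,j}(2/\alpha)^j$. The last summand has magnitude at least $2(2/\alpha)^{t-1}$, while the others total at most $(2/\alpha)^{t-1}$. So $e_{t,1}$ and $e_{t,2}$ have the signs of the coefficients of $P_1$ and $P_2$ in $E_i$, where $i$ is the current type. They tend to zero with $\lambda$, uniformly over $t\le T$.

Suppose the iterate is at a node with $r_{t-1}=0$, or that $t=0$. There are three cases.

- If $\xi_t=0$, then $r_t=0$ and $e_{t,1},e_{t,2}<0$. The top $k$ singular pairs lie in the block $P_3$. Thus $x_3$ increases by one, and $x_1,x_2$ are unchanged.
- If $\xi_t=1$, then inductively for $0\le j\le n-1$,
$$
r_{t+j}=\beta^j\sum_{i=j+1}^{n-1}\beta^{-i}\varphi(i).
$$
For $j\le n-2$ this is positive, so $1+\alpha r_{t+j}>\max\{1,|1-\alpha r_{t+j}|\}$, and $D_{t+j}=P_1$ for small $\lambda$. For $j=n-1$ it is zero, and $e_{t+j,1}>0>e_{t+j,2}$ again gives $D_{t+j}=P_1$. The iterate thus reaches the next node with previous value $r=0$.
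- The case $\xi_t=-1$ is symmetric.

This proves the claim.

**Staying in $\mathcal S'$.** The numbers $Y_1,Y_2,\dots$ of $x_3$-steps before successive edge crossings of the walk are i.i.d. geometric with mean $n-1$. By (6), with probability at least $1-1/n-1/4\ge1/2$, we have $\xi_0=0$ and $\sum_{i\le j}Y_i\le4nj$ for all $j$.

On this event, consider a time at which exactly $j$ crossings are complete. Since $\Phi$ is nondecreasing and gains $5n$ per period,
$$
\Phi(x_1)+\Phi(x_2)\ge5nj,\qquad x_1+x_2\le n(j+1),\qquad x_3\le4n(j+1).
$$
Hence $F\ge-5nk\gamma\mu$. The walk stays in $\mathcal S'$ until time $T$, so the instance is hard. ∎

#### A.3.3 Update Rank Comparable to or Above the Gradient Rank

**Lemma A.5.** *If $k\ge3$ and $s<3k$, then*
$$
\gamma<\frac{768\,\epsilon}{Lk},\qquad \alpha T\ge\frac{\sqrt{sk}\,L\Delta}{15000\,\epsilon^2}.
$$

*Proof.* Let $a=\min\{s,\lfloor k/3\rfloor\}$ and $c=k-2a$. Then $a\ge s/15$ and $c\ge k/3\ge a$. For $z\in\mathbb C$, define the following matrices, padded with zeros to full size:
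$$
R(z)=\begin{pmatrix}(\operatorname{Re}z)I_a&0\\(\operatorname{Im}z)I_a&0\\0&0\end{pmatrix},\qquad
Q=\begin{pmatrix}0&0\\0&0\\0&I_c\end{pmatrix}.
$$
They occupy $k$ rows and $a+c$ columns. The matrix $R(z)$ has $a$ singular values equal to $|z|$, and $\langle R(z),R(w)\rangle=a\operatorname{Re}(z\bar w)$. Let $\mathcal V$ be the span of $R(1)$, $R(\mathrm i)$ and $Q$.

**A Rotating Gradient.** Set
$$
\kappa=\frac{4\epsilon}a,\qquad\omega=\frac{L\gamma}{32\kappa}\sqrt{\frac ca},\qquad
\phi_*=\arccos\min\Big\{1,\frac\alpha\omega\Big\},\qquad\phi_t=\min\{t\omega,\phi_*\}.
$$
Starting from $m_{-1}=\kappa$, and writing $d_t=m_t/|m_t|$, define
$$
g_t=\kappa e^{\mathrm i\phi_t}d_{t-1},\qquad m_t=\beta m_{t-1}+\alpha g_t .
$$
Note that $m_0=g_0$. By induction, the number
$$
m_t/d_{t-1}=\beta|m_{t-1}|+\alpha\kappa e^{\mathrm i\phi_t}
$$
has real part at least $\kappa\cos\phi_*>0$, so $d_t$ is well defined. Its argument $\theta_t$ is zero if $\alpha\ge\omega$. Otherwise $0\le\theta_t\le\tan\theta_t\le\alpha/\cos\phi_*=\omega$. Therefore
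$$
|g_{t+1}-g_t|\le2\kappa\omega=\frac{L\gamma}{16}\sqrt{\frac ca},\qquad
\operatorname{Re}(g_t\bar d_t)=\kappa\cos(\phi_t-\theta_t)\le\kappa(\cos\phi_t+\omega). \tag{11}
$$

**The Objective.** Let $\lambda=\min\{L\gamma/64,\ \epsilon/(4c)\}$. For $0\le t\le T$, define
$$
X_t=-\gamma\sum_{j<t}\big(R(d_j)+Q\big),\qquad\Gamma_t=R(g_t)+\lambda Q,
$$
$$
f_0=0,\qquad f_{t+1}=f_t+\langle\Gamma_t,X_{t+1}-X_t\rangle+L\gamma^2c/16 .
$$

We verify (8). Let $N=|i-j|\ge1$. The $Q$-component gives $\|X_i-X_j\|_F\ge N\gamma\sqrt c$, and (11) gives $\|\Gamma_i-\Gamma_j\|_F\le NL\gamma\sqrt c/16$. Up to sign, $f_i-f_j-\langle\Gamma_j,X_i-X_j\rangle$ is the sum, over the $N$ steps between $i$ and $j$, of
$$
\langle\Gamma_t-\Gamma_j,X_{t+1}-X_t\rangle+L\gamma^2c/16 .
$$
Each inner product has magnitude at most $\gamma a|g_t-g_j|\le NL\gamma^2c/16$. The sum thus has magnitude at most $N^2L\gamma^2c/8$, as required. Let $f$ be given by Lemma A.2, and use exact gradients.

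**The Dynamics.** Suppose $W_0,\dots,W_t$ project to $X_0,\dots,X_t$. Then $M_t=R(m_t)+\lambda Q$. Its rank is $a+c\le k$, and its row space is spanned by the first $a+c$ coordinate vectors. So $D_t$ equals $R(d_t)+Q$ plus a matrix that vanishes on the first $a+c$ columns. That matrix is orthogonal to $\mathcal V$, so $W_{t+1}$ projects to $X_{t+1}$.

The gradients along the run are therefore $\Gamma_t$. They satisfy
$$
\|\Gamma_t\|_*\ge4\epsilon,\qquad\tau_s(\Gamma_t)\le\lambda c\le\epsilon/4,\qquad\|\Gamma_t\|_F^2\le17\epsilon^2/a\le L\Delta .
$$
Since the instance cannot be hard, some $f_t$ with $t\le T$ must be less than $-\Delta/2$.

**Completing the Proof.** By (11), $a\le c$ and the choice of $\lambda$,
$$
f_t-f_{t+1}\le4\epsilon\gamma\cos\phi_t+L\gamma^2c\Big(\frac1{32}+\frac1{64}-\frac1{16}\Big)=4\epsilon\gamma\cos\phi_t-\frac{L\gamma^2c}{64}.
$$
Some step must decrease the value, so $\gamma<256\epsilon/(Lc)\le768\epsilon/(Lk)$.

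At most $\pi/(2\omega)+1$ indices have $\phi_t<\phi_*$, and all others have $\cos\phi_t\le\alpha/\omega$. Using the bound $\gamma<256\epsilon/(Lc)$,
$$
\frac\Delta2<4\epsilon\gamma\Big(\frac{\alpha T+\pi/2}\omega+1\Big)\le\frac{512\,\epsilon^2}{L\sqrt{ac}}\,(\alpha T+4).
$$
Since $\sqrt{ac}\ge s/15$, the assumption on $\epsilon$ gives $\sqrt{ac}\,L\Delta/(1024\epsilon^2)\ge8$. Hence $\alpha T\ge\sqrt{ac}\,L\Delta/(2048\epsilon^2)$. Finally, $\sqrt{ac}\ge\sqrt{sk}/7$. ∎

*Proof of the lower bound in Theorem 3.5.* If $s\ge3k$, Lemmas A.3 and A.4 give
$$
T>\frac\Delta{2\gamma k\mu}\gtrsim\max\Big\{\frac{L\Delta}{k\mu^2},\frac{L\Delta\nu^2}{k^2\mu^4}\Big\},
$$
and substituting $\mu=4\epsilon/s$ gives (2).

If $s<3k$, then $\ell\mu=4\epsilon$ and $\ell\ge s/3$. Lemma A.3 gives $T>\Delta/(8\gamma\epsilon)$ and $\alpha\nu^2\lesssim\epsilon^2/s$. Combining these with Lemma A.5,
$$
T\gtrsim\max\Big\{\frac{kL\Delta}{\epsilon^2},\frac{s^{3/2}k^{1/2}L\Delta\nu^2}{\epsilon^4}\Big\}.
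$$
This is (2) for $k\ge s$. For $k<s<3k$, the two lines of (2) agree up to absolute constants. ∎

### A.4 Uniform Tails

**Lemma A.6 (Approximate Spectral Smoothness).** *If Assumption 3.2 holds and $\tau_s(\nabla f(W))\le\delta$ for all $W$, then for all $W,Y$,*
$$
\|\nabla f(W+Y)-\nabla f(W)\|_*\le4sL\|Y\|_2+4\delta .
$$

*Proof.* Let $j=\min(2s,q)$. Any difference of two gradients is within nuclear distance $2\delta$ of a matrix of rank at most $j$, so its tail $\tau_j$ is at most $2\delta$. In particular, for all $X,E$,
$$
\|\nabla f(X+E)-\nabla f(X)\|_*\le\sqrt{2s}\,L\|E\|_F+2\delta. \tag{12}
$$
Let $\rho=\|Y\|_2>0$ and $\Gamma=\nabla f(W+Y)-\nabla f(W)$. Take $E=\rho\,U_jV_j^\top$, formed from the top $j$ singular pairs of $\Gamma$. Then $\|E\|_F^2\le2s\rho^2$ and $\langle\Gamma,E\rangle\ge\rho(\|\Gamma\|_*-2\delta)$. Consider the second difference
$$
S=f(W+Y+E)-f(W+Y)-f(W+E)+f(W).
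$$
Expanding in the direction $E$ at $W+Y$ and at $W$ gives
$$
S\ge\langle\Gamma,E\rangle-L\|E\|_F^2\ge\rho\big(\|\Gamma\|_*-2\delta-2sL\rho\big).
$$
Integrating in the direction $Y$ and using (12) gives
$$
S=\int_0^1\big\langle\nabla f(W+uY+E)-\nabla f(W+uY),\,Y\big\rangle\,du\le\rho\,(2sL\rho+2\delta).
$$
Comparing the two bounds proves the lemma. ∎

*Proof of Theorem 3.6.* Since $\|D_t\|_2=1$, integrating Lemma A.6 along one step gives
$$
\langle A_t,D_t\rangle\le\frac{f(W_t)-f(W_{t+1})}\gamma+2sL\gamma+4\delta .
$$
The same lemma and (5) give $\|C_t-A_t\|_*\le4sL\gamma\beta/\alpha+4\delta$. By (3),
$$
\|A_t\|_*\le\langle A_t,D_t\rangle+2\sqrt s\,\|M_t-C_t\|_F+2\|C_t-A_t\|_*+2\delta .
$$
Substitute the two estimates, take expectations, average over $t$ and apply Lemma A.1. ∎
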